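# A Sharp Logarithmic Limit on the Collapse Time of Gaussian Mixtures under Constant Non-Reversible Linear Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Tang proposed to steer diffusion models with the drift $A=(I+Q)U$, where $U$ is a potential and $Q$ is anti-symmetric. They argued that $Q$ cannot move the collapse time $t_C$. We show that it can, and we determine how far. Take $e^{\alpha d}$ samples from a symmetric two-component Gaussian mixture with within-class covariance $\sigma^2I$, and define $t_C$ by the entropy criterion. Let the spectrum of $U$ lie in $[u_-,u_+]$, and put $K=\min(u_+,\sigma^{-2})/u_-$. For fixed $\alpha>0$, as $K\to\infty$ with $\ln K=o(\sqrt d)$, we prove

$$
\sup_{U,Q}t_C=(1+o(1))\,\frac{\sigma^2\ln K}{2}\,\max_{0<p<1}\frac{1-p}{p\,(e^{2\alpha/p}-1)} .
$$

Here $Q$ is constant in time and unrestricted in size. Under detailed balance, $t_C$ stays bounded. The supremum is asymptotically attained by drifts with the optimal spectral gap. For $K=d^\gamma$ with $\gamma>1$ and a suitably chosen class mean, these drifts reverse the order of speciation and collapse. For a single isotropic Gaussian, we also find the largest factor by which a current can shorten $t_C$.

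## I. Introduction

A diffusion model with the exact empirical score passes through two transitions as it removes noise [2]. At the speciation time $t_S$, a trajectory selects a class. At the collapse time $t_C$, it selects a training point. Both are measured in forward time, so $t<t_C$ is the memorization regime, and ordinarily $t_C\ll t_S$.

Lu and Tang [1] asked how these times respond when detailed balance is broken. Their forward drift is

$$
A=(I+Q)U,\qquad U=U^\top>0,\qquad Q=-Q^\top . \tag{1}
$$

The current $Q$ preserves the stationary law, and they found that it can shorten $t_S$. They also concluded from $\operatorname{Tr}A=\operatorname{Tr}U$ that no $Q$ changes $t_C$. If so, currents could be used with no risk of additional memorization.

We study this question with their data model and their collapse criterion. Invariance fails, and the failure is unbounded: a current can prolong memorization by a factor of order $\ln K$. Here $K$ is the quantity defined in the abstract. It equals the permitted condition number $u_+/u_-$ when $u_+\le\sigma^{-2}$.

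Our main result, Theorem 2, gives the exact leading constant for every fixed sample exponent $\alpha$, in the range $1\ll\ln K\ll\sqrt d$. The upper bound is an information budget that every constant drift obeys. The matching example transports the data around a ring, amplifying a fraction $p$ of the coordinates and using the rest as storage. Time independence is essential to the bound, since a single pulse of current can make $t_C$ of order $K$.

Section II places the result among earlier work, and Section III defines the model. Section IV states the results, and Section V discusses their scope. The proofs are in the Appendices.

## II. Related Works

### A. Non-Reversible Acceleration and Non-Normal Memory

Anti-symmetric drifts accelerate Gaussian diffusions [3]. Lelièvre, Nier and Pavliotis [4] constructed drifts with the largest possible spectral gap, $\operatorname{Tr}U/d$, starting from a basis in which $U$ has constant diagonal. Following [1], we call a drift with this gap *exponentially optimal*. Arnold and Signorello [5], who also optimize the noise covariance, showed that the prefactor in the optimal decay estimate can be brought arbitrarily close to one. These results concern the approach to equilibrium. Collapse instead concerns the time during which an extensive amount of information survives.

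That non-normal amplification protects a signal from noise is known from recurrent networks. Ganguli, Huh and Sompolinsky [6] used amplifying delay lines to store a scalar input stream, and showed that finite dynamic range limits the gain. Baggio et al. [7] found related gains in the information rate of linear networks. Our example borrows the amplifying delay line. Here the signal occupies all $d$ coordinates at once, and we need a matching converse over all drift matrices.

### B. Phase Transitions and Memorization in Diffusion Models

The entropy criterion for collapse is due to Biroli et al. [2]. Hunt, Kamb and Ganguli [8] formulate it as the equality of a mutual information with the logarithm of the sample size, which is the form we use. Albrychiewicz et al. [9] observed that $t_C$ varies little in certain coupled two-block processes. We know of no earlier determination of the extremal collapse time over non-reversible drifts.

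The closest work is [1], and our conclusions compare with it as follows.

(1) *Speciation.* We use the criterion of [1] unchanged. We show that a current which shortens $t_S$ can also push $t_C$ beyond it.

(2) *Collapse.* The invariance argument in Appendix B of [1] treats the volume of the noised law as the product of the volume of the transported data and the volume of the noise. For Gaussian data, the relevant quantity is the determinant of the *sum* of the two covariances, which does not factor in this way. Section IV C contains a two-dimensional counterexample.

## III. The Non-Reversible Diffusion Model as a Gaussian Channel

### A. The Forward Process and the Transition Criteria

The forward process and the data law in $\mathbb R^d$ are

$$
dx_t=-Ax_t\,dt+\sqrt2\,dW_t,\qquad
x_0\sim\tfrac12\mathcal N(m,\sigma^2I)+\tfrac12\mathcal N(-m,\sigma^2I).
$$

The accumulated noise has covariance $\Sigma_t=U^{-1}-e^{-At}U^{-1}e^{-A^\top t}$.

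For $n=e^{\alpha d}$ training points, the collapse criterion of [1, 2] is $s(t)=\alpha+s_G(t)$. Here $s(t)$ and $s_G(t)$ are the entropies per coordinate of $x_t$ and of $\mathcal N(0,\Sigma_t)$. Their difference is $\mathcal I(t)/d$, where $\mathcal I(t)$ is the mutual information between $x_0$ and $x_t$. Since $\mathcal I$ is nonincreasing, the criterion reads

$$
t_C=\sup\{t>0:\mathcal I(t)\ge\alpha d\}. \tag{2}
$$

The speciation time of [1] is the solution of

$$
\lambda_{\min}\big(\Sigma_t-e^{-At}mm^\top e^{-A^\top t}\big)=0. \tag{3}
$$

**From now on $\sigma=1$.** The general case follows by rescaling $x\to x/\sigma$, $t\to t/\sigma^2$ and $U\to\sigma^2U$. Constants $C$ and $O(\cdot)$ depend only on $\alpha$ unless stated otherwise. Inequalities between symmetric matrices refer to the positive semidefinite order.

### B. The Signal-to-Noise Matrix

Put

$$
B=U^{1/2}AU^{-1/2}=U+U^{1/2}QU^{1/2},\qquad H_t=e^{Bt}e^{B^\top t}.
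$$

Choosing $Q$ is equivalent to choosing a matrix $B$ with symmetric part $U$. The vector $e^{At}x_t$ equals $x_0$ plus independent Gaussian noise. By the formula for $\Sigma_t$, the inverse covariance of this noise is

$$
F_t=e^{-A^\top t}\Sigma_t^{-1}e^{-At}=U^{1/2}(H_t-I)^{-1}U^{1/2}. \tag{4}
$$

Since $\dot H_t=2e^{Bt}Ue^{B^\top t}>0$, the matrix $F_t$ strictly decreases. Criterion (3) becomes $m^\top F_tm=1$. Conditioning on the class label, whose entropy is $\ln2$, gives

$$
\mathcal I_G(t)\le\mathcal I(t)\le\mathcal I_G(t)+\ln2,\qquad
\mathcal I_G(t)=\tfrac12\ln\det(I+F_t), \tag{5}
$$

with $\mathcal I=\mathcal I_G$ when $m=0$.

Under detailed balance, $F_t=U(e^{2Ut}-I)^{-1}\le I/(2t)$. Hence, for every potential and all large $d$,

$$
t_C(Q=0)\le t_0+O(1/d),\qquad t_0=\frac1{2(e^{2\alpha}-1)} . \tag{6}
$$

## IV. Limits on Steering the Phase Transitions

Fix $\alpha>0$ and a window $0<u_-<u_+\le\infty$. We call $(U,Q)$ *admissible* if the spectrum of $U$ lies in $[u_-,u_+]$. Write

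$$
K=\frac{\min(u_+,1)}{u_-},\qquad L=\ln K,\qquad
c(\alpha)=\max_{0<p<1}\frac{1-p}{p\,(e^{2\alpha/p}-1)} .
$$

The maximum exists because the positive function being maximized tends to zero at both endpoints.

### A. General Bound from an Information Budget

A constant drift can retain extensive information for a long time only by making the signal-to-noise ratio exponentially small in some other direction.

**Proposition 1 (Information budget).** *For every $U$, every constant $Q$ and every $\tau=2t\ge1$,*

$$
(\tau-1)\operatorname{Tr}F_t\le\ln\det\big(I+(U+F_t)^{-1}\big). \tag{7}
$$

*There is $C$ such that, if $d,\tau\ge C$ and $\mathcal I(t)\ge\alpha d$, then $\nu_t=\lambda_{\min}(U+F_t)$ satisfies*

$$
c(\alpha)\ln(1+1/\nu_t)\ge\tau-C\,(\ln\tau+\tau/d). \tag{8}
$$

The spectral window limits how small $\nu_t$ can be, and this bounds the collapse time.

### B. The Largest Collapse Time

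**Theorem 2 (Sharp logarithmic law).** *There is $C=C(\alpha)$ such that the following hold whenever $L\ge C$.*

*(a) If $d\ge C$, then for every admissible $(U,Q)$ and every $m$,*

$$
t_C\le\tfrac12c(\alpha)L+C\,(\ln L+L/d).
$$

*(b) If $d\ge CL^2$, there is an admissible, exponentially optimal pair $(U,Q)$, with $U$ diagonal, such that for every $m$,*

$$
t_C\ge\tfrac12c(\alpha)L\,(1-C\varepsilon),\qquad
\varepsilon=\frac{\ln L}{L}+\Big(\frac{L^2}{d}\Big)^{1/3}.
$$

*In particular, $\sup t_C\sim\frac12c(\alpha)\ln K$ when $K\to\infty$ and $\ln K=o(\sqrt d)$.*

The construction explains the constant. Place the coordinates on a ring of length one, and let the current transport them at speed $v$. Along an arc of length $p$, the stationary variance grows exponentially by a total factor close to $K$. A signal on this arc is amplified quickly enough that its signal-to-noise ratio levels off near $\lambda=vL/p$.

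The rest of the ring stores the amplified signal for a time $(1-p)/v$. Memorization requires $p\ln(1+\lambda/2)\ge2\alpha$, where the factor $1/2$ accounts for the noise intensity $2$. Eliminating $v$ and optimizing over $p$ gives $\frac12c(\alpha)L$. Appendix B realizes this picture with explicit matrices. For $m=0$ it also shows that, at the time in (b), the training point behind a noised sample can be identified with probability tending to one.

### C. Prescribed Potentials and Other Data

The logarithmic growth does not need a finely tuned potential.

**Proposition 3 (Prescribed potential).** *Fix $\rho\in(0,\frac12]$. Suppose $U$ has at least $\rho d$ eigenvalues at most $u_-$, and at least $\rho d$ eigenvalues at least $u_+$. There is $C=C(\alpha,\rho)$ such that, if $L\ge C$ and $d\ge CL^2$, some constant $Q$ gives, for every $m$,*

$$
t_C\ge\tfrac12c(\alpha/\rho)L\,(1-C\varepsilon).
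$$

It does not need Gaussian data either.

**Proposition 4 (General data).** *Fix $b\ge0$. Consider all data laws with $\mathbb E|x_0|^2\le d$ and differential entropy at least $-bd$, and define $t_C$ by (2). There is $C=C(\alpha,b)$ such that, if $L\ge C$ and $d\ge CL^2$:*

- *every reversible drift has $t_C\le t_0$;*
- *every admissible drift has $t_C\le CL$;*
- *one admissible, exponentially optimal drift has $t_C\ge L/C$ for all these laws simultaneously.*

Currents can also shorten memorization.

**Proposition 5 (Largest reduction).** *Let $m=0$, $u_{\min}=\lambda_{\min}(U)$ and $\bar u=\operatorname{Tr}U/d$. For every $U$, $Q$ and $\alpha>0$,*

$$
t_C(Q)\ge\frac{u_{\min}}{\bar u}\,t_C(0).
$$

*For each fixed $U$ and exponentially optimal $Q$, the ratio $t_C(Q)/t_C(0)$ tends to $u_{\min}/\bar u$ as $\alpha\to0$. Thus $t_C$ is independent of $Q$ for all $\alpha$ if and only if $U$ is a multiple of the identity.*

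*A two-dimensional example.* Take $m=0$, $U=\operatorname{diag}(1,9)$, $t_1=(\ln2)/10$, and

$$
B=\begin{pmatrix}1&j\\-j&9\end{pmatrix},\qquad j^2=16+(\pi/t_1)^2 .
$$

Then $(B-5I)^2=-(\pi/t_1)^2I$, so $H_{t_1}=2I$ and $\det(I+F_{t_1})=20$. Without the current, this determinant is

$$
\Big(1+\frac1{2^{1/5}-1}\Big)\Big(1+\frac9{2^{9/5}-1}\Big)>35 .
$$

At $\alpha=\frac14\ln20$ we therefore have $t_C(Q)=t_1<t_C(0)$. Direct sums give the same two times in every even dimension.

### D. The Order of Speciation and Collapse

For polynomial $K$, Theorem 2 puts collapse on the scale $\ln d$, which is the usual scale of speciation.

**Corollary 6 (Reversed order).** *Fix $\gamma>1$, let $K=d^\gamma$, and take the pair $(U,Q)$ constructed for Theorem 2(b). There are class means with $|m|^2=d$ such that, as $d\to\infty$,*

$$
t_C(0)=O(1),\qquad t_S(0)\ge(\ln d)^2,
$$

$$
t_S(Q)\le\big(\tfrac12+o(1)\big)c(\alpha)\ln d,\qquad
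t_C(Q)=\big(\tfrac\gamma2+o(1)\big)c(\alpha)\ln d .
$$

This current has the optimal spectral gap and shortens speciation, as intended in [1]. It also eliminates the interval $t_C<t<t_S$.

## V. Discussion

For Gaussian mixtures, the proposed invariance of the collapse time is replaced by a logarithmic bound with an exact leading constant. Exponential optimality gives no protection against prolonged memorization, because the asymptotically extremal drifts have this property.

The logarithm comes from time independence. A constant current that moves signal into directions of large stationary variance must keep moving their contents out again. A current that can be switched off escapes this constraint. Appendix C.5 shows that in even dimension one pulse achieves $t_C\ge\frac K2\ln\frac1{1-e^{-4\alpha}}$.

Our extremal examples use strong currents and stationary variances much larger than the data variance. We have not determined the optimum under a bound on $\|Q\|$, the exact constant for an arbitrary prescribed $U$, or whether Theorem 2(a) remains sharp when $\ln K$ is of order $\sqrt d$ or larger. The results concern the criterion for the exact empirical score and make no claim about trained networks.

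## Appendix A: Derivation of the Upper Bound

### 1. The Determinant Inequality

Equation (4) gives

$$
U+F_t=U^{1/2}(I-H_t^{-1})^{-1}U^{1/2}. \tag{A1}
$$

Because $B$ is constant, $\dot H_t=BH_t+H_tB^\top$. For $z\in\{0,1\}$, cyclicity of the trace then gives

$$
\frac d{dt}\ln\det(H_t-zI)=2\operatorname{Tr}\big[UH_t(H_t-zI)^{-1}\big].
$$

Subtracting the case $z=1$ from the case $z=0$, we obtain

$$
\frac d{dt}\ln\det(U+F_t)=-2\operatorname{Tr}F_t . \tag{A2}
$$

Next we bound this determinant at $t=1/2$. Let $u_1\ge\dots\ge u_d$ be the eigenvalues of $U$, and $y_1\ge\dots\ge y_d>0$ those of $\ln H_{1/2}$. A classical argument [10] shows that $y$ is majorized by $u$. On the $k$-th exterior power, the generator induced by $B$ has a symmetric part with largest eigenvalue $u_1+\dots+u_k$. Hence

$$
e^{y_1+\dots+y_k}=\|\wedge^ke^{B/2}\|^2\le e^{u_1+\dots+u_k},
$$

with equality for $k=d$. The function $-\ln(1-e^{-y})$ is convex, so (A1) gives

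$$
\det(U+F_{1/2})\le\prod_i\frac{u_i}{1-e^{-u_i}}\le\prod_i(u_i+1)\le\det(U+F_t+I).
$$

Integrate (A2) from $1/2$ to $t$ and use that $F_s$ decreases:

$$
(\tau-1)\operatorname{Tr}F_t\le2\int_{1/2}^t\operatorname{Tr}F_s\,ds
\le\ln\frac{\det(U+F_t+I)}{\det(U+F_t)} .
$$

This is (7).

### 2. Optimization over the Spectrum

Assume $\mathcal I(t)\ge\alpha d$. Let $f_1\ge\dots\ge f_d$ be the eigenvalues of $F_t$ and $\bar f$ their mean. Let $p$ be the fraction of them that exceed $1/\tau$. Put

$$
\beta=\alpha-\frac{\ln2}d-\frac1{2\tau},
$$

which is at least $\alpha/2$ for large $d$ and $\tau$.

The eigenvalues not exceeding $1/\tau$ contribute at most $d/\tau$ to $\ln\det(I+F_t)$. By (5), $p>0$, and Jensen's inequality on the other eigenvalues gives $2\beta\le p\ln(1+\bar f/p)$. Equivalently,

$$
\bar f\ge p\,(e^{2\beta/p}-1). \tag{A3}
$$

The $i$-th largest eigenvalue of $U+F_t$ is at least $\max(f_i,\nu_t)$. Therefore (7) implies

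$$
(\tau-1)\bar f\le(1-p)\ln(1+1/\nu_t)+p\ln(1+\tau).
$$

Dividing by $\bar f$ and using (A3),

$$
\tau-1\le c(\beta)\ln(1+1/\nu_t)+\frac{\ln(1+\tau)}{e^{2\beta}-1}.
$$

The function $c$ is finite on $(0,\infty)$ and is a supremum of convex functions, so it is locally Lipschitz. Thus $c(\beta)=c(\alpha)\big(1+O(1/d+1/\tau)\big)$, and (8) follows. This proves Proposition 1. ∎

### 3. Proof of Theorem 2(a)

For finite $u_+$ we have $H_t\le e^{\tau u_+}I$. By (A1), for $\tau\ge1$,

$$
\nu_t\ge\frac{u_-}{1-e^{-\tau u_+}}\ge\frac{u_-}{\min(1,\tau u_+)}\ge\frac1{\tau K}. \tag{A4}
$$

The conclusion also holds for $u_+=\infty$, since then $\nu_t\ge u_-=1/K$.

Let $t<t_C$. We may assume that $\tau$ exceeds the constant in Proposition 1. Then (8) and (A4) give

$$
\tau\le c(\alpha)\big(L+\ln(2\tau)\big)+C\,(\ln\tau+\tau/d).
$$

For large $d$ this forces $\tau=O(L)$. Substituting back yields $\tau\le c(\alpha)L+O(\ln L+L/d)$. Let $t\uparrow t_C$. ∎

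## Appendix B: Construction of the Extremal Drift

### 1. Transport on a Ring

For a function $f$ on $\mathbb R/\mathbb Z$ with Fourier coefficients $\hat f_k$, let

$$
T(f)=(\hat f_{j-k})_{0\le j,k<N}.
$$

This is multiplication by $f$, compressed to the span of $e^{2\pi ikx}$ for $0\le k<N$. In particular, $f\le g$ implies $T(f)\le T(g)$.

We use Szegő's inequalities. For every real Lipschitz $g$ and every $N\ge1$,

$$
N\hat g_0\le\ln\det T(e^g)\le N\hat g_0+\sum_{k\ge1}k|\hat g_k|^2 . \tag{B1}
$$

The lower bound is [11, Proposition 4.2]. The upper bound holds because $\ln\det T(e^g)-N\hat g_0$ is nondecreasing in $N$ and converges to the displayed sum [11, Theorems 1.1, 2.4 and 4.1].

**Lemma 7.** *Let $u>0$ be Lipschitz on $\mathbb R/\mathbb Z$, let $v>0$, and let $N=\lfloor d/2\rfloor\ge1$. There is an exponentially optimal pair $(U,Q)$ in dimension $d$, with $U$ diagonal and with spectrum in $[\min u,\max u]$, such that for all $t>0$,*

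$$
\mathcal I_G(t)\ge N\int_0^1\ln\Big(1+\frac{u}{e^{2R}-1}\Big)dx-\sum_{k\ge1}k|\hat g_k|^2, \tag{B2}
$$

*where $R(x)=\int_0^tu(x+vs)\,ds$ and $g=\ln(e^{2R}-1)$.*

*Proof.* We first work over $\mathbb C^N$. The Fourier series of a Lipschitz function converges absolutely, so

$$
\psi(x)=\hat u_0+2\sum_{k\ge1}\hat u_ke^{2\pi ikx}
$$

is continuous and has real part $u$. Define

$$
U=T(u),\qquad D=\operatorname{diag}(2\pi ivk)_{0\le k<N},\qquad B=D+T(\psi).
$$

Then $B+B^*=2U$. The matrix $B$ is lower triangular, and all its eigenvalues have real part $\hat u_0=\operatorname{Tr}U/N$.

The map $T$ is multiplicative on functions with only nonnegative frequencies. Also, $e^{Dt}T(f)e^{-Dt}=T(f(\cdot+vt))$. It follows that

$$
e^{Bt}=T(\Phi_t)e^{Dt},\qquad \Phi_t(x)=\exp\int_0^t\psi(x+vs)\,ds,
$$

because both sides solve $\dot E=EB$ with $E(0)=I$.

An orthogonal projection does not increase norms, so

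$$
H_t=T(\Phi_t)T(\Phi_t)^*\le T(|\Phi_t|^2)=T(e^{2R}).
$$

By (4), with adjoints in place of transposes,

$$
\det\nolimits_{\mathbb C}(I+F_t)\ge\frac{\det T(e^{2R}-1+u)}{\det T(e^{2R}-1)} .
$$

Apply the lower bound in (B1) to the numerator and the upper bound to the denominator. This shows that $\ln\det_{\mathbb C}(I+F_t)$ is at least the right side of (B2).

Now identify $\mathbb C^N$ with $\mathbb R^{2N}$. Adjoints become transposes, and each eigenvalue of a Hermitian matrix appears twice. Hence $\mathcal I_G=\ln\det_{\mathbb C}(I+F_t)$. If $d$ is odd, append one coordinate with $B=U=\hat u_0$, which only increases $\mathcal I_G$.

Set $Q=U^{-1/2}(B-U)U^{-1/2}$. All eigenvalues of $A$ have real part $\hat u_0=\operatorname{Tr}U/d$. Finally, an orthogonal change of basis makes $U$ diagonal without changing $\mathcal I_G$. ∎

### 2. Proof of Theorem 2(b)

Let $p$ attain the maximum defining $c(\alpha)$, and put $\lambda=e^{2\alpha/p}-1$, so that $c(\alpha)=(1-p)/(p\lambda)$. Define

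$$
\delta=(L^2/d)^{1/3},\qquad w=1-p-\delta,\qquad \ell=L-2\ln L,
$$

$$
t_*=\tfrac12c(\alpha)L\,(1-M\varepsilon),\qquad v=w/t_* .
$$

The constant $M=M(\alpha)$ is chosen below, and the implied constants in this proof do not depend on it. By enlarging $C$, we may assume that $L$ is large, $M\varepsilon\le\frac12$, and $\delta<\min(p,(1-p)/2)$.

*The profile.* Let $\ln(u/u_-)$ be the continuous piecewise linear function that:

- falls from $\ell$ to $0$ on $[0,p]$;
- vanishes on $[p,1-\delta]$;
- returns to $\ell$ on $[1-\delta,1]$.

Then

$$
u_-\le u\le u_-e^\ell=\min(u_+,1)/L^2, \tag{B3}
$$

so the pair given by Lemma 7 is admissible. We evaluate (B2) at $t=t_*$. By (B3), $R\le t_*/L^2=O(1/L)$.

*The main term.* For $x\in[0,p]$, the interval $[x,x+w]$ lies in $[0,1-\delta]$. Integrating the exponential and constant parts separately gives

$$
R(x)=\frac{t_*}w\int_x^{x+w}u\le t_*\Big(\frac p{w\ell}\,u(x)+u_-\Big).
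$$

Put $p'=p\,(1-2\ln L/\ell)=p-O(\varepsilon)$. On $[0,p']$ we have $u_-\le u(x)/L^2$. Using $e^{2R}-1\le2Re^{2R}$, we obtain on this interval

$$
\frac u{e^{2R}-1}\ge\frac{e^{-2R}}{2t_*\big(p/(w\ell)+L^{-2}\big)}
\ge\frac{(1-p)L}{2pt_*}\big(1-O(\varepsilon)\big)
\ge\lambda\big(1+(M-O(1))\varepsilon\big).
$$

For $0\le y\le1$,

$$
\ln\big(1+\lambda(1+y)\big)\ge\frac{2\alpha}p+\frac{\lambda y}{2(1+\lambda)} .
$$

The integrand in (B2) is positive everywhere. For large $M$, its integral is therefore at least $2\alpha+(c_1M-O(1))\varepsilon$, where $c_1>0$ depends only on $\alpha$.

*The Szegő correction.* The function $\ln u$ is $(L/\delta)$-Lipschitz. Integrating the inequality $u(x+y)\le e^{L|y|/\delta}u(x)$ shows that $\ln R$ has the same property. The derivative of $g$ with respect to $\ln R$ is

$$
\frac{2R}{1-e^{-2R}}\le1+2R\le2 .
$$

Thus $g$ is $(2L/\delta)$-Lipschitz, and Parseval's identity gives

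$$
\sum_{k\ge1}k|\hat g_k|^2\le\frac1{8\pi^2}\int_0^1|g'|^2\le\frac{L^2}{\delta^2}=\delta d\le\varepsilon d .
$$

*Conclusion.* We have $N\ge(d-1)/2$ and $1/d\le\varepsilon$. Choosing $M$ large enough in terms of $\alpha$, we obtain

$$
\mathcal I_G(t_*)\ge(\alpha+\varepsilon)d. \tag{B4}
$$

By (2) and (5), $t_C\ge t_*$ for every $m$. ∎

### 3. Identification of the Training Point

Let $m=0$. Draw $n\le e^{\alpha d}$ independent training points, and noise one of them up to time $t_*$. We apply Shannon's threshold argument [12] to the information density

$$
\imath(a,x)=\ln\frac{p_{t_*}(x\mid a)}{p_{t_*}(x)} .
$$

In an eigenbasis of $F_{t_*}$, the channel is equivalent to $y_i=\sqrt{f_i}\,a_i+z_i$, with independent standard normal $a_i$ and $z_i$. For the correct training point,

$$
\imath=\mathcal I_G(t_*)+\frac12\sum_i\Big(\frac{y_i^2}{1+f_i}-z_i^2\Big).
$$

This has mean $\mathcal I_G(t_*)$ and variance $\sum_if_i/(1+f_i)\le d$. Every other training point is independent of the observation, so it satisfies $\mathbb Ee^{\imath}=1$.

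By (B4) and the inequalities of Chebyshev and Markov, the correct point is the only one with $\imath>(\alpha+\varepsilon/2)d$, except with probability at most

$$
\frac4{\varepsilon^2d}+e^{-\varepsilon d/2}.
$$

This tends to zero as $d\to\infty$, because $\varepsilon\ge d^{-1/3}$.

## Appendix C: Derivation of the Further Results

### 1. Proof of Proposition 3

Let $k=\lceil\rho d\rceil$. Let $U_1$ and $B_1$ be the matrices of Appendix B in dimension $k$, with $\alpha/\rho$ in place of $\alpha$. The matrix $U_1$ is diagonal with entries in $[u_-,u_+]$.

Pair $k$ orthonormal eigenvectors of $U$ whose eigenvalues are at most $u_-$ with $k$ whose eigenvalues are at least $u_+$. In the plane of the $i$-th pair, choose a unit vector $e_i$ with $e_i^\top Ue_i=(U_1)_{ii}$. These planes are mutually orthogonal and invariant under $U$. Completing the $e_i$ to an orthonormal basis, we may therefore write $U$ and define $B$ by

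$$
U=\begin{pmatrix}U_1&V^\top\\V&U_2\end{pmatrix},\qquad
B=\begin{pmatrix}B_1&0\\2V&U_2\end{pmatrix}.
$$

The symmetric part of $B$ is $U$. Since $B$ is block lower triangular, the upper left block of $H_t$ is $e^{B_1t}e^{B_1^\top t}$.

The eigenvalues of $F_t$ are the min–max values of the quotient $y^\top Uy\,/\,y^\top(H_t-I)y$. Restricting $y$ to the first block shows that the $k$ largest of them dominate the corresponding eigenvalues of the $k$-dimensional example. By (B4), $\mathcal I_G(t_*)\ge(\alpha/\rho)k\ge\alpha d$, where $t_*$ is the time constructed for that example. ∎

### 2. Proof of Proposition 4

Let $\Gamma=\mathbb Ex_0x_0^\top$, so $\operatorname{Tr}\Gamma\le d$, and write $F=F_t$. Observing $x_t$ is equivalent to observing $y=F^{1/2}x_0+z$, with $z$ standard normal. The Gaussian maximum-entropy bound gives

$$
\mathcal I(t)\le\tfrac12\ln\det(I+\Gamma F).
$$

Under detailed balance $F\le I/\tau$, so $\mathcal I(t)\le\frac d2\ln(1+1/\tau)$. Hence $t_C\le t_0$.

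For a general drift, apply $\ln(1+s^2)\le s$ to the singular values of $\Gamma^{1/2}F^{1/2}$. Their sum is at most $\sqrt{\operatorname{Tr}\Gamma\operatorname{Tr}F}$. Thus $\mathcal I(t)\ge\alpha d$ implies $\operatorname{Tr}F\ge4\alpha^2d$. For $\tau\ge1$, inequalities (7) and (A4) then give $4\alpha^2(\tau-1)\le\ln(1+\tau K)$, so $\tau=O(L)$.

For the lower bound, let $S$ denote differential entropy, and put

$$
r=(I+F)^{1/2}\big(x_0-(I+F)^{-1}F^{1/2}y\big)=(I+F)^{-1/2}(x_0-F^{1/2}z).
$$

Then $\mathbb E|r|^2=\operatorname{Tr}[(I+F)^{-1}(\Gamma+F)]\le2d$. Consequently,

$$
S(x_0\mid y)=S(r\mid y)-\mathcal I_G(t)\le\tfrac d2\ln(4\pi e)-\mathcal I_G(t).
$$

Since $\frac12\ln(4\pi e)<2$, we get $\mathcal I(t)\ge\mathcal I_G(t)-(b+2)d$. Apply (B4) with $\alpha+b+2$ in place of $\alpha$. ∎

### 3. Proof of Proposition 5

We have $\ln\det H_t=2td\bar u$, and $\ln(e^y-1)$ is concave. Therefore $\det(H_t-I)\le(e^{2\bar ut}-1)^d$. By (4) and the convexity of $\ln(1+e^y)$,

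$$
\mathcal I(t)\ge\frac d2\ln\big(1+(\det F_t)^{1/d}\big)
\ge\frac d2\ln\Big(1+\frac{u_{\min}}{e^{2\bar ut}-1}\Big).
$$

The function $u/(e^{2us}-1)$ decreases in $u$. The last expression is thus at least the information of the reversible process at time $s=\bar ut/u_{\min}$. This proves the inequality.

For a fixed drift, $\mathcal I(t)$ is comparable to $\|e^{-Bt}\|^2$ as $t\to\infty$. Hence $-t^{-1}\ln\mathcal I(t)\to2r$, where $r$ is the spectral gap. It follows that $t_C\sim\ln(1/\alpha)/(2r)$ as $\alpha\to0$. The gap is $u_{\min}$ for $Q=0$ and $\bar u$ for an exponentially optimal $Q$. Such a $Q$ exists for every $U$ [4].

If $U$ is not scalar, the limiting ratio is less than one. If $U=uI$, then $H_t=e^{2ut}I$ for every $Q$, so $t_C$ does not depend on $Q$. ∎

### 4. Proof of Corollary 6

The two statements about $t_C$ follow from (6) and Theorem 2, for every $m$.

Put $t_1=\frac12c(\alpha)(\ln d+\sqrt{\ln d})$. Since $\gamma>1$, we have $t_1<t_*$ for large $d$, so $\mathcal I_G(t_1)\ge\alpha d$. Proposition 1, applied with class mean zero, gives

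$$
\ln(1+1/\nu_{t_1})\ge\ln d+\sqrt{\ln d}-O(\ln\ln d)\ge\ln(1+d).
$$

Thus $\lambda_{\min}(F_{t_1})\le\nu_{t_1}\le1/d$. Choose $m$ along a corresponding eigenvector, with $|m|^2=d$. Then $m^\top F_{t_1}m\le1$, so $t_S(Q)\le t_1$.

By (B3), $U\le L^{-2}I$. For $Q=0$ and $t=L^2$, this gives

$$
m^\top F_tm\ge\frac d{L^2(e^2-1)}>1
$$

for large $d$. Hence $t_S(0)>L^2\ge(\ln d)^2$. ∎

### 5. A Time-Dependent Current

Let $P_t$ be the propagator of $\dot y=-B(t)y$. The standard Gaussian remains invariant for $U^{1/2}x_t$, so the accumulated noise in these coordinates has covariance $I-P_tP_t^\top$. The last expression in (4) therefore remains valid with $H_t=(P_t^\top P_t)^{-1}$.

Let $d$ be even, let $a=\min(u_+,1)>u_-$, and take $d/2$ blocks $U=\operatorname{diag}(a,u_-)$. During $[0,\eta]$, let $B-U$ generate a quarter turn in each block. Afterwards set $Q=0$. As $\eta\to0$, each block of $F_t$ converges to

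$$
\operatorname{diag}\Big(\frac a{e^{2u_-t}-1},\ \frac{u_-}{e^{2at}-1}\Big).
$$

The first entries alone contribute $\alpha d$ to $\mathcal I_G$ at the time

$$
t=\frac1{2u_-}\ln\Big(1+\frac a{e^{4\alpha}-1}\Big)\ge\frac K2\ln\frac1{1-e^{-4\alpha}},
$$

where the inequality uses concavity and $a\le1$. The second entries make the total strictly larger than $\alpha d$. For sufficiently small $\eta$, the collapse time is therefore at least this value. ∎
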